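# The Price of Specialization: A Time–Sample Scaling Law for Langevin Training of Wide Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling arguments of Rubin, Davidovich and Ringel predict that a Bayesian two-layer network of width $N$ in dimension $d$ aligns with a single-index target of degree $m$ from $\sqrt{Nd}$ samples, against $d^m$ for its kernel. We determine how long Langevin training takes to realize this gain. We consider spherical inputs, odd saturating activations such as erf, a fixed ridge, and equal relaxation rates in the two layers, starting from the prior. Let $m\ge3$ be odd and let the activation have a nonzero $m$-th Hermite coefficient. For $N\ge d^{2m-3+\varepsilon}$ and $\sqrt{Nd}\ll P\le d^{m-\varepsilon}$ samples, we prove that the time to reach any fixed alignment in $(0,1)$ is
$$\exp\Big[\Theta\big((Nd^m/P^2)^{1/(m-1)}\big)\Big].$$
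For arbitrary targets and polynomial widths $N\ge d^\varepsilon\max\{P,(P/d)^{3/2}\}$, we show that polynomial-time training obeys the sample lower bound of the kernel, up to logarithms.

## 1 Introduction

Bayesian theories of deep learning describe networks at equilibrium. Their link to training is that Langevin dynamics samples the posterior when run for long enough. How much an equilibrium prediction says about training therefore depends on how long that is.

Rubin, Davidovich and Ringel [1] bound sample complexity by the prior cost of aligning with the target, and estimate this cost by comparing feature learning patterns. For a two-layer network and a Hermite target of degree $m$, the Gaussian process (GP) pattern costs $d^m$ and neuron specialization costs $\sqrt{Nd}$. They leave the extension to dynamics open. Specialization has been described as a first-order transition [2], which suggests that it may be slow.

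Existing results do not give its time scale. Langevin training has been analyzed at infinite width [3], and log-Sobolev inequalities are known for very wide posteriors [4]. Rigorous learnability results for mean-field networks concern the equilibrium [5], while recent specialization times concern SGD at extensive width [6]. The closest precedent is the analysis of free energy wells in tensor PCA [7], which gives stretched-exponential lower bounds for a single vector. That bottleneck argument does not transfer directly. Our initialization can have density $e^{\Theta(P)}$ relative to equilibrium, while the barrier has height at most $d\ll P$.

In the setting of Sec. 2, our main results are:

1. **Neurons stay unspecialized.** For any labels of bounded mean square and sufficient width, every neuron stays close to its data-free trajectory for an explicit, superpolynomial time (Theorem 1). For $N\ge d^\varepsilon\max\{P,(P/d)^{3/2}\}$, the GP cost is then a lower bound on polynomial-time sample complexity, up to logarithms (Corollary 2).
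2. **A tight time–sample law.** For single-index targets of odd degree $m\ge3$ present in the activation, and $N\ge d^{2m-3+\varepsilon}$, we find the logarithm of the learning time up to constants, for all $\sqrt{Nd}\ll P\le d^{m-\varepsilon}$ (Theorem 3).

The lower bound uses the prior–posterior comparison of [1], together with leave-one-out trajectories as in [8]. The upper bound uses the principle that a time-averaged Markov process is locally stationary even when it has not mixed [9, 10].

## 2 Setup

The inputs $x_1,\dots,x_P$ are independent and uniform on the unit sphere of $\mathbb R^d$, and form the rows of $X$. The network is
$$f(x)=N^{-1/2}\sum_{i=1}^N a_i\,\sigma(w_i\cdot x).$$
Under the prior $p_0$, the neurons $\theta_i=(a_i,w_i)$ are independent standard Gaussians. This is the standard scaling of [1] in units of the prior.

The activation is odd and nonzero, and $\sigma'$ is a Schwartz function. Examples are erf and tanh. We write $c_k$ for its normalized Hermite coefficients, so the NNGP kernel is $K(x,x')=\sum_kc_k^2(x\cdot x')^k$.

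The labels $Y\in\mathbb R^P$ satisfy $|Y|^2\le2P$. They may depend on $X$, but not on the initialization or the training noise. For a fixed ridge $\kappa>0$, put
$$r=\frac{Y-f(X)}{\kappa},\qquad H(\theta)=\frac{|\theta|^2}{2}+\frac\kappa2|r|^2,\qquad \pi\propto e^{-H}.$$
Training follows
$$d\theta=-\nabla H(\theta)\,dt+\sqrt2\,dB,\qquad\theta(0)\sim p_0. \tag{1}$$
The *free process* $\bar\theta$ solves $d\bar\theta=-\bar\theta\,dt+\sqrt2\,dB$ with the same initial value and noise. For a target $y$ of unit $L^2$ norm, the alignment is $A_f=\langle f,y\rangle$, as in [1].

We assume $d\le P\le N\le d^A$ for a fixed integer $A$. Constants $c,C$ depend only on $\sigma,\kappa$ and the fixed exponents. "W.h.p." means with probability tending to one as $d\to\infty$.

## 3 Alignment and Training Time

**Theorem 1.** *Fix an integer $m\ge3$. There is $\eta_0\in(0,1)$ with the following property. If $\log d\le R\le\sqrt d$ and*
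$$\eta:=\frac{R^{m-1}P}{\sqrt{Nd^m}}+R^{m-2}\sqrt{\frac PN}\,\log d+\frac{R^2P}{dN^{2/3}}\le\eta_0, \tag{2}$$
*then w.h.p. $|\theta_i(t)-\bar\theta_i(t)|\le R$ for every neuron $i$ and all $t\le e^{R^2}$.*

A specialized neuron has a weight component of order $\sqrt d$ along the target direction. Theorem 1 excludes this when $R\ll\sqrt d$.

**Corollary 2.** *Let $N\ge d^\varepsilon\max\{P,(P/d)^{3/2}\}$. For every unit target $y$ and every deterministic time $t\le d^{\log d}$, w.h.p.*
$$|A_{f_t}|\le(\log d)^C\sqrt{P\,\langle y,K,y\rangle}+d^{-1}.$$

The quantity $\langle y,K,y\rangle^{-1}$ is the cost of the GP pattern in [1]. At these widths and times, it bounds the sample complexity from below up to logarithms, however cheap the other patterns are.

For the tight law, fix a unit vector $w_*$ and let $y$ be the unit-norm zonal harmonic of degree $m$ about $w_*$. It is a polynomial in $z=\sqrt d\,w_*\cdot x$ whose coefficients tend to those of $He_m(z)/\sqrt{m!}$. Take $Y_\nu=y(x_\nu)$ and define $\tau_\alpha=\inf\{t:A_{f_t}\ge\alpha\}$.

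**Theorem 3.** *Let $m\ge3$ be odd with $c_m\neq0$. Suppose that $N\ge d^{2m-3+\varepsilon}$, $P/\sqrt{Nd}\to\infty$ and $P\le d^{m-\varepsilon}$. Put*
$$\Delta=(Nd^m/P^2)^{1/(m-1)}.$$
*Then for each fixed $\alpha\in(0,1)$, w.h.p.*
$$c\,\alpha^{2/(m-1)}\Delta\;\le\;\log\tau_\alpha\;\le\;C(1-\alpha)^{-2/(m-1)}\Delta. \tag{3}$$
*If $\log T$ is at least the right side of (3), then $|A_{f_t}-1|\le1-\alpha$ w.h.p. at a uniformly random time $t\in[0,T]$. Under the posterior, $A_f\to1$ in probability.*

## 4 Barrier Analysis

This section gives intuition. The proofs are in the appendices.

While the target is unlearned, a neuron with readout $a$ and overlap $b=w\cdot w_*$ feels roughly the potential
$$\tfrac12(a^2+b^2)-\mathrm{const}\cdot\frac{P}{\sqrt{Nd^m}}\,ab^m .$$
Its saddle has $a^2\asymp b^2\asymp\Delta$. The equilibrium threshold is the point where the saddle enters the range $b\lesssim\sqrt d$ of this expansion, namely $P\asymp\sqrt{Nd}$. The learning time is set by the height of the saddle.

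**Lower bound.** We must show that the residual never conspires with any one neuron. A Feynman–Kac estimate controls the residual over exponentially long times. Deleting a neuron changes the residual only slightly, so each neuron moves in a field that is almost independent of its own noise. In a fixed field, the first points of substantial curvature have prior probability $e^{-\Omega(\Delta)}$.

**Upper bound.** The law averaged over $[0,T]$ has Fisher information $O(P/T)$. It therefore avoids configurations from which one neuron can descend far by crossing a barrier well below $\log T$. This forces the residual to be nearly orthogonal to the labels. An effective-ridge identity converts that into test alignment.

## 5 A Concrete Example

Take the two-layer example of [1]: erf activation and a cubic target. Theorem 3 covers all width exponents strictly between $3$ and $5$. Beyond $5$, the GP pattern is predicted to win. The law becomes
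$$P\log\tau_\alpha\asymp\sqrt{Nd^3}.$$
For $N=d^4$, the predicted equilibrium threshold is $d^{2.5}$ and the kernel scale is $d^3$.

| Samples | Posterior alignment | $\log\tau_\alpha$ |
|---|---|---|
| $d^{2.5}\log d$ | $1-o(1)$ | $\asymp d/\log d$ |
| $d^{2.75}$ | $1-o(1)$ | $\asymp d^{0.75}$ |
| $d^{2.99}$ | $1-o(1)$ | $\asymp d^{0.51}$ |

Even a very small polynomial saving over the kernel costs more than $e^{\sqrt d}$ time.

## 6 Discussion

In the range of Theorem 3, the posterior does align above the scale predicted in [1]. That prediction cannot be extended to polynomial-time training by (1). Solving (3) for $P$ gives the time-dependent scale $\sqrt{Nd^m/(\log T)^{m-1}}$, which approaches $\sqrt{Nd}$ only as $\log T$ approaches $d$.

**Limitations.** We treat two layers, fixed ridge and continuous time. The lower bound is proved only for equal relaxation rates in the coordinates of Sec. 2. Using one learning rate for the unnormalized weights would make the readout faster, and we do not cover that case. The regime $N\asymp d$ of several experiments in [1] is outside our range. The constants in (3) do not match, and the upper bound concerns alignment rather than mean squared error.

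## References

1. N. Rubin, O. Davidovich, Z. Ringel. Mitigating the curse of detail: scaling arguments for feature learning and sample complexity. arXiv:2512.04165.
2. N. Rubin, I. Seroussi, Z. Ringel. Grokking as a first order phase transition in two layer networks. ICLR 2024.
3. Y. Avidan, Q. Li, H. Sompolinsky. Connecting NTK and NNGP. arXiv:2309.04522.
4. N. Tiwary, M. Jhajharia, A. Banerjee. Width improves posterior sampling in Bayesian neural networks. arXiv:2611.38578.
5. D. Vaintrob, K. Hänni. Width-robust learnability in mean-field Bayesian neural networks. arXiv:2607.05735.
6. S. Zhou, J. Barbier, S. Goldt. Mesoscopic learning dynamics of extensive-width neural networks. arXiv:2610.23779.
7. G. Ben Arous, R. Gheissari, A. Jagannath. Algorithmic thresholds for tensor PCA. Ann. Probab., 2020.
8. C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. Found. Comput. Math., 2020.
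9. K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, S. Zhang. Towards a theory of non-log-concave sampling. COLT 2022.
10. K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. Wu. Locally stationary distributions. FOCS 2024.
11. R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. Probab. Theory Relat. Fields, 2016.
12. L. Wu. A deviation inequality for non-reversible Markov processes. Ann. Inst. H. Poincaré Probab. Stat., 2000.
13. B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.

# Supplementary Material

## A Static Estimates

Write $G=XX^\top$, $\Psi=N^{-1/2}[\sigma(Xw_1),\dots,\sigma(Xw_N)]$ and $\tilde K=\Psi\Psi^\top$. On the sample, $K=\sum_kc_k^2G^{\circ k}$, with entrywise powers. For $v\in\mathbb R^P$, put
$$\varphi_v(w)=v\cdot\sigma(Xw),\qquad\|v\|_K^2=v^\top Kv=\mathbb E\varphi_v^2 .$$
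For a function of $w$, $\mathbb E$ is its Gaussian mean and $\hat{\mathbb E}$ is its average over the $N$ neurons.

Besides standard concentration and functional inequalities, we use three published results.

- **(Q1)** [11] Suppose $\mathbb E\phi^4\le C(\mathbb E\phi^2)^2$ on an $n$-dimensional space of functions. Then with prior probability at least $1-2e^{-s}$, every $\phi$ in the space satisfies $\hat{\mathbb E}\phi^2\ge(1-C'\sqrt{(n+s)/N})\,\mathbb E\phi^2$.
- **(Q2)** [12] Let $V\ge0$. Suppose $\int V\psi^2d\pi\le\Lambda+\int|\nabla\psi|^2d\pi$ whenever $\int\psi^2d\pi=1$. Then the stationary version of (1) satisfies $\mathbb E\exp\int_0^1V(\theta(t))\,dt\le e^\Lambda$.
- **(Q3)** [13] Let $Q_k$ be the Gegenbauer polynomial with $Q_k(1)=1$. For fixed $k$ and $P\le d^{k-\varepsilon}$, the matrix $(Q_k(x_\mu\cdot x_\nu))$ is $I+o(1)$ in operator norm, in probability.

**Lemma 4.** *W.h.p., $|x_\mu\cdot x_\nu|\le d^{-1/3}$ for $\mu\ne\nu$ and $\|X\|^2\le CP/d$. Moreover, every unit vector $u$ has a set of rows $I_u$ with*
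$$\|X_{I_u}\|^2\le C\log^2d,\qquad\sum_{\nu\notin I_u}(x_\nu\cdot u)^{2m}\le CP/d^m.$$

*Proof.* The first two claims are standard. The relative VC inequality gives, for all $u$ and $s$,
$$\#\{\nu:\sqrt d\,|x_\nu\cdot u|\ge s\}\le4Pe^{-s^2/2}+Cd\log d.$$
Let $I_u$ index the $k=\lceil2Cd\log d\rceil$ largest values, or all of them if $P\le k$. For $j>k$, the $j$-th largest value is at most $\sqrt{2\log(8P/j)}$. Summing gives the moment bound.

A fixed set of $k$ rows has norm at most $C(\sqrt k+s)/\sqrt d$ with probability $1-2e^{-s^2}$. Take $s^2=2k\log P$ and a union bound. ∎

We condition on these properties from now on.

**Lemma 5.** *For all $v$ and each fixed $j$,*
$$c|v|\le\|v\|_K\le C\sqrt{P/d}\,|v|,\qquad\mathbb E\|\nabla^j\varphi_v\|_{HS}^2\le C_j\|v\|_K^2,\qquad\mathbb E\varphi_v^4\le C\|v\|_K^4 .$$

*Proof.* Row sums show that $\|G^{\circ k}-I\|\le1/d$ for all $k\ge k_0=3A+3$. Since $\sigma$ is not a polynomial, some such $k$ has $c_k\ne0$. This gives the lower bound. The upper bound follows from $c_0=0$ and $\|G^{\circ k}\|\le\|G\|$.

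Next,
$$\mathbb E\|\nabla^j\varphi_v\|^2_{HS}=\sum_{k\ge j}\frac{k!}{(k-j)!}c_k^2\,v^\top G^{\circ k}v.$$
The terms with $k<k_0$ sum to at most $C\|v\|_K^2$, and the others to at most $C|v|^2$.

Finally, $\|G^{\circ k_0}\|\le2$ gives $\|\nabla^{k_0}\varphi_v(w)\|_{HS}\le C|v|$ for every $w$. Apply the Gaussian inequality $\|g\|_4\le\|g\|_2+C\|\nabla g\|_4$ to $g=\|\nabla^j\varphi_v\|_{HS}$ for $j=k_0-1,\dots,0$. ∎

Let $\chi(z)=\sigma''(z)-z\sigma'(z)-\sigma(z)$, which is odd, bounded and Lipschitz. Define $\Psi_\chi$ like $\Psi$, with $\chi$ in place of $\sigma$. Let $\mathcal R$ be the set of parameters with
$$\tilde K\succeq K/2,\qquad|a|^2\le2N,\qquad\|\Psi\|,\|\Psi_\chi\|\le C\sqrt{P/d}.$$
The vectors $\sigma(Xw)$ and $\chi(Xw)$ are centered and sub-Gaussian with constant $C\|X\|$. All our results assume $N\ge P\log^2d$. So (Q1) and standard norm bounds give $p_0(\mathcal R^c)\le3e^{-P\log d}$.

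Write $F(a,w)=a\,\sigma(Xw)/\sqrt N$ for the output of one neuron, and $\Phi_v=v\cdot F$.

**Lemma 6.** *For each $v$ there is a set $\mathcal T_v\subset\mathbb R^{d+1}$ of Gaussian measure at least $1/2$ such that, within distance $7R$ of it,*
$$\|\nabla^2\Phi_v\|+|\nabla\Phi_v|/R\le C\eta\,\|v\|_K/\sqrt P.$$

*Proof.* Define $\mathcal T_v$ by $|a|\le3$ and $\|\nabla^j\varphi_v(w)\|_{HS}\le C\|v\|_K$ for $0\le j<m$. Its measure is at least $1/2$ by Lemma 5 and Markov's inequality.

Shift $w$ by $su'$, where $u'$ is a unit vector and $0\le s\le7R$. The $(m-1)$-th derivative of $\varphi_v$ in a unit direction $u$ changes by at most
$$C\sum_\nu|v_\nu|\min\{1,s|x_\nu\cdot u'|\}\,|x_\nu\cdot u|^{m-1}\le C|v|\big(\log d+R\sqrt{P/d^m}\big).$$
Here we used Cauchy–Schwarz and Lemma 4, bounding the minimum by $1$ on $I_u\cup I_{u'}$ and applying Hölder's inequality elsewhere.

By polarization, $\nabla^{m-1}\varphi_v$ has operator norm at most $M=C\|v\|_K(\log d+R\sqrt{P/d^m})$ on this ball. Integration gives $\|\nabla^j\varphi_v\|\le CR^{m-1-j}M$ for $j<m$. Since $|a|\le CR$, the quantity in the lemma is at most $CR^{m-2}M/\sqrt N$. Compare this with (2). ∎

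## B Bounds Along the Trajectory

Since $z\sigma'(z)$ is bounded, $\theta\cdot\nabla H\ge-C_d(1+|\theta|^2)$. Hence (1) does not explode, and its semigroup is reversible with respect to $\pi$.

**Lemma 7.** *(a) There is an event $\Omega_0$ of probability $1-o(1)$ such that, for all $t$ and all sets $S$,*
$$\Pr[\Omega_0,\ \theta(t)\in S]\le e^{C_2P}p_0(S).$$
*(b) W.h.p., $\int_n^{n+1}|\Psi^\top r|^2dt\le CP$ for all integers $0\le n\le e^d$.*

*Proof.* (a) Let $U=\kappa|r|^2/2$. We have $\mathbb E_{p_0}U\le C_0P$, so Jensen's inequality gives $\pi\le e^{C_0P}p_0$, as in [1].

Let $\Omega_0=\{U(\theta(0))\le C_1P\}$. Given the hidden weights, $|f(X)|^2$ has prior mean at most $CP$. Its variance is at most $CP^2/d$ when $\|\Psi\|^2\le CP/d$. Thus $\Omega_0$ holds w.h.p.

On $\Omega_0$ we have $dp_0/d\pi\le e^{C_1P}$. So the law of the path, restricted to $\Omega_0$, is at most $e^{C_1P}$ times the stationary path law. This proves (a) with $C_2=C_0+C_1$.

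(b) Let $\Pi$ project $\mathbb R^N$ onto the row space of $\Psi$. It does not depend on $a$. Put $\xi=\Pi\nabla_aH=\Pi a-\Psi^\top r$. Then $\operatorname{div}_a\xi\le P+\operatorname{tr}\tilde K/\kappa\le CP$. For $\int\psi^2d\pi=1$, integration by parts in $a$ gives
$$\int|\xi|^2\psi^2d\pi=\int\big(\psi^2\operatorname{div}_a\xi+2\psi\,\xi\cdot\nabla_a\psi\big)d\pi\le CP+\tfrac12\int|\xi|^2\psi^2d\pi+2\int|\nabla\psi|^2d\pi.$$
By (Q2), the stationary process satisfies $\mathbb E\exp(\frac14\int_0^1|\xi|^2)\le e^{CP}$. By Jensen's inequality it also satisfies
$$\mathbb E\exp\Big(\tfrac14\int_0^1|\Pi a|^2\Big)\le\mathbb E_\pi e^{|\Pi a|^2/4}\le e^{C_0P}2^{P/2}.$$
Cauchy–Schwarz now gives $\mathbb E\exp(\frac1{16}\int_0^1|\Psi^\top r|^2)\le e^{CP}$. Apply Markov's inequality, the comparison of path laws, and a union bound over $n\le e^d\le e^P$. ∎

## C Proofs of Theorem 1 and Corollary 2

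Put $T=e^{R^2}$ and $\beta=R\sqrt{P/N}$, so that $\beta\le\eta$. The rows of $X$ are unit vectors and $\|X\|^2\le CP/d$. For $|a|\le CR$, direct differentiation therefore gives
$$|F|+\|DF\|_{HS}\le C\beta,\qquad\|DF\|\le C\sqrt{P/N},\qquad\|D^2F\|\le C(1+|a|)\sqrt{P/(Nd)}. \tag{4}$$
On the same region, $DF$ is $C\sqrt{P/N}$-Lipschitz in Hilbert–Schmidt norm.

### C.1 Deleting one neuron

Let $\theta^{(i)}$ be the process with neuron $i$ deleted, using the same normalization, initial values and noise. Let $r^{(i)}$ be its residual, and put
$$\delta^{(i)}=(\theta_j-\theta_j^{(i)})_{j\ne i},\qquad\rho^{(i)}=r-r^{(i)}.$$
Let $\tau$ be the first time, capped at $T$, at which some $i$ has
$$|\theta_i-\bar\theta_i|\ge R,\qquad\text{or}\qquad|\delta^{(i)}|\ge1,\qquad\text{or}\qquad|\rho^{(i)}|^2\ge d.$$

Divide $[0,T]$ into cells of length $1/T$, and fix a unit vector $w_*$. The following hold w.h.p.

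- **(E1)** $B$ and $\bar\theta$ move by at most $T^{-1/3}$ in each cell. At all times, $|\bar a_j|\le5R$, $|\bar w_j\cdot w_*|\le5R$ and $|\bar w_j|\le6\sqrt d$.
- **(E2)** At each grid time, $\theta\in\mathcal R$ and every $\bar\theta_j$ lies within $4R$ of $\mathcal T_{r^{(j)}}$.
- **(E3)** The function $q=1+|\Psi^\top r|/\sqrt P$ satisfies $\int q^2\le C$ on every unit interval.

The event (E1) follows from Gaussian tails. Lemma 7 gives (E3) and the first part of (E2). For the second part, $\bar\theta_j(t)$ is standard Gaussian and independent of $r^{(j)}(t)$. Isoperimetry bounds each failure probability by $e^{-8R^2}$, and there are $O(NT^2)$ events.

Up to time $\tau$, all drifts and Lipschitz constants are polynomial in $d$, while $T^{-1/3}$ is smaller than any inverse polynomial. So each $r^{(j)}$ moves by $o(1)$ within a cell. Likewise, the inequalities defining $\mathcal R$ hold at all times up to $\tau$, with their constants relaxed by a factor of two.

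Fix $t\le\tau$ and $j$. Let $v$ be the value of $r^{(j)}$ at the preceding grid time. Then $|r-v|\le|\rho^{(j)}|+1\le2\sqrt d$. Since $\|r\|_K\le2|\Psi^\top r|$, Lemma 5 gives $\|v\|_K\le C\sqrt P\,q$.

Apply Lemma 6 to $v$ and (4) to $r-v$. With $k(t)=C\eta\,q(t)$, we obtain
$$\|\nabla^2\Phi_r\|\le k\ \text{ within distance }1\text{ of }\theta_j,\qquad|\nabla\Phi_r(\theta_j)|\le Rk+C\sqrt{P/N}\,|\rho^{(j)}|. \tag{5}$$
By (E3), $\int_s^tk\le C\eta(t-s+1)$.

### C.2 Contraction

Fix $i$ and drop the superscript on $\delta$ and $\rho$. Primes denote the deleted system. Let $J$ and $J'$ be the Jacobians of the two outputs, with $J'_i=0$. The noise cancels in $\delta$, so
$$\tfrac12\tfrac{d}{dt}|\delta|^2=-|\delta|^2+\sum_{j\ne i}\delta_j\cdot(J_j-J'_j)^\top r+\rho\cdot J'\delta.$$
By (5), the sum is at most $k|\delta|^2$. Taylor's formula and (4) give $J'\delta=-\kappa\rho-F(\theta_i)+O(\beta|\delta|^2)$. Since $|\delta|\le1$,
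$$\tfrac12\tfrac{d}{dt}|\delta|^2\le-(1-k)|\delta|^2-\tfrac\kappa2|\rho|^2+C\beta^2.$$
For small $\eta_0$, Gronwall's inequality and then integration give
$$|\delta|\le C\beta,\qquad\int_I|\rho|^2\le C\beta^2\quad\text{for intervals }I\subset[0,\tau]\text{ of length at most }2. \tag{6}$$
Also $\theta_i(t)-\bar\theta_i(t)=\int_0^te^{-(t-s)}\nabla\Phi_r(\theta_i)\,ds$. By (5) and (6), its norm is at most $C\eta R$. So neither of the first two stopping conditions is reached.

### C.3 A pointwise bound on the residual difference

Itô's formula gives $\kappa\,dr=-(JJ^\top r+\Psi_\chi a)\,dt-\sqrt2\,J\,dB$. Subtract the same equation for the deleted system, and put $D=J-J'$. Then
$$\begin{aligned}\tfrac\kappa2\,d|\rho|^2=\Big[&-|J'^\top\rho|^2-J'^\top\rho\cdot D^\top r-D^\top\rho\cdot J^\top r\\&-\rho\cdot(\Psi_\chi a-\Psi'_\chi a')+\kappa^{-1}\|D\|_{HS}^2\Big]dt-\sqrt2\,\rho^\top D\,dB.\end{aligned}$$
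Let $L=R\sqrt{P/d}$. We bound the terms in order.

*First two terms.* They involve only blocks $j\ne i$. By (5), their sum is at most $k^2|\delta|^2/4$.

*Third term.* By (4) and (5), block $i$ contributes at most $C\beta k|\rho|+C|\rho|^2$. The readout coordinates of the other blocks contribute at most
$$C\sqrt{P/(Nd)}\,|\rho|\,|\delta|\,|\Psi^\top r|\le CLq\,|\rho|\,|\delta|.$$
The hidden-weight part of $J_j^\top r$ is $a_j$ times the off-diagonal block of $\nabla^2\Phi_r(\theta_j)$, so its norm is at most $CRk$. Since $|a|^2\le4N$, these coordinates contribute at most
$$CRk\sqrt{P/(Nd)}\,|\rho|\sum_j(1+|a_j|)|\delta_j|\le CLk\,|\rho|\,|\delta|.$$

*Last two drift terms.* The bounds on $\|\Psi_\chi\|$ and $|a|$ give $|\Psi_\chi a-\Psi'_\chi a'|\le C\beta+C\sqrt{P/d}\,|\delta|$. By (4) and the Lipschitz bound on $DF$, $\|D\|_{HS}\le C\beta$.

By (6) and (E3), the drift integrates to at most $C\beta^2L$ over any interval of length at most $2$.

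*Martingale term.* Its quadratic variation on $[n,n+2]\cap[0,\tau]$ is at most $C\beta^4$. By the exponential martingale inequality and a union bound over $i$ and $n$, w.h.p. all its oscillations on these intervals are at most $CR\beta^2\le CL\beta^2$.

For each $t\le\tau$ there is an $s\in[\max\{0,t-1\},t]$ with $|\rho(s)|\le C\beta$. For $t\le1$ take $s=0$, and otherwise use (6). Integrating from $s$ to $t$,
$$|\rho(t)|^2\le C\beta^2L=Cd\Big(\frac{R^2P}{dN^{2/3}}\Big)^{3/2}\le C\eta^{3/2}d .$$
For small $\eta_0$, the third stopping condition is not reached either. Hence $\tau=T$, which proves Theorem 1. ∎

### C.4 Proof of Corollary 2

Apply Theorem 1 with $R=\log d$ and $m=\max\{3,A\}$. The assumption on $N$ gives $\eta\to0$.

Put $h(w)=\langle y,\sigma(w\cdot x)\rangle$. Under the prior, given the hidden weights, $A_f$ is a centered Gaussian of variance $\hat{\mathbb E}h^2$. Lemma 7(a) therefore gives $A_{f_t}^2\le CP\,\hat{\mathbb E}h^2$ w.h.p.

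Let $n=A+3$. Every $n$-th directional derivative of $h$ is at most $Cd^{-n/2}$, so
$$|h(w_i)|\le\sum_{j<n}R^j\|\nabla^jh(\bar w_i)\|_{HS}+CR^nd^{-n/2}.$$
Expand $\mathbb E\|\nabla^jh\|_{HS}^2$ as in Lemma 5. For $k\ge2n$, the kernel $(x\cdot x')^k$ has Hilbert–Schmidt norm at most $Cd^{-n}$. Hence $\mathbb E\|\nabla^jh\|_{HS}^2\le C\langle y,K,y\rangle+Cd^{-n}$. Each $\bar w_i(t)$ is standard Gaussian, so Markov's inequality completes the proof. ∎

## D Proof of Theorem 3

The assumptions imply $d^c\le\Delta=o(d)$ and $P\ge d^{m-1+\varepsilon/2}$. They also imply
$$\frac{\Delta^{m-2}P}{N}\le\Big(\frac{d^{2m-3}}N\Big)^{1/2}\le d^{-\varepsilon/2},\qquad\frac{\Delta P}{dN^{2/3}}\le d^{-\varepsilon/6}. \tag{7}$$
The first inequality uses $P\ge\sqrt{Nd}$. For the second, use $P\le d^m$ and write $N=d^n$. The resulting exponent of $d$ equals $-\frac{(m-3)(m-4)}{3(m-1)}\le0$ at $n=2m-3$, and its slope in $n$ is at most $-1/6$.

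W.h.p., $|Y|^2=(1+o(1))P$, $\max_\nu|z_\nu|\le\log d$ and $\sum_\nu z_\nu^{2m+2}\le CP$. The target is an eigenfunction of $K$, with eigenvalue $\lambda_m=\mathbb Eh^2\asymp d^{-m}$.

The Funk–Hecke formula gives $h(w)=y(w/|w|)\,\mathbb E_s[\sigma(|w|s)Q_m(s)]$, where $s$ is one coordinate of $x$. By Rodrigues' formula, this expectation is at most $C|w|^m/d^m$ in absolute value. Thus
$$|h(w)|\le Cd^{-m/2}\big(|w\cdot w_*|+|w|/\sqrt d\big)^m. \tag{8}$$

### D.1 The lower bound

Take $R^2=(c'\alpha)^{2/(m-1)}\Delta$ with $c'$ small. By (7), $\eta=c'\alpha+o(1)$. Theorem 1 and (E1) show that up to time $T=e^{R^2}$, every $w_i$ lies in
$$\mathcal W=\{w:|w\cdot w_*|\le6R,\ |w|\le7\sqrt d\}.$$
Let $S$ be the set of parameters with all $w_i\in\mathcal W$ and $A_f\ge\alpha/2$. Put $\lambda=2(C_2+4)P/\alpha$ and $b=w\cdot w_*$.

On $\mathcal W$, (8) gives $h^2\le Cd^{-m}(1+b^2)^m$. For small $c'$, it follows that $\lambda^2h^2/2N\le(1+b^2)/4$ there. Integrate out the readouts and use $e^x\le1+xe^x$:
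$$p_0(S)\le e^{-\lambda\alpha/2}\big(\mathbb E[e^{\lambda^2h^2/2N};\mathcal W]\big)^N\le e^{-\lambda\alpha/2+C\lambda^2d^{-m}}\le e^{-(C_2+3)P}.$$
The last step uses $P=o(d^m)$. By Lemma 7(a), w.h.p. the process avoids $S$ at all $O(e^{2P})$ grid times. Since $A_f$ changes by $o(1)$ within a cell, $\tau_\alpha>T$. ∎

### D.2 Local stationarity

Now take $R^2=M\Delta$ for a constant $M$, and let $T\ge e^{3R^2}$. Let $\mu$ be the law of $\theta(t)$ at a uniform time $t\in[0,T]$, and put $\psi=\sqrt{d\mu/d\pi}$. Entropy dissipation and convexity of Fisher information give
$$4\int|\nabla\psi|^2d\pi\le\mathrm{KL}(p_0\|\pi)/T\le C_0P/T. \tag{9}$$
By Lemma 7(a), events of prior probability $O(e^{-P\log d})$ have $\mu$-probability $o(1)$. We use only these two facts about $\mu$. Both also hold for $\mu=\pi$.

Given the hidden weights, the readout under $\pi$ is
$$a=\Psi^\top r_0+\zeta,\qquad r_0=(\tilde K+\kappa)^{-1}Y,\qquad\zeta\sim\mathcal N\big(0,(I+\Psi^\top\Psi/\kappa)^{-1}\big). \tag{10}$$
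The Gaussian log-Sobolev inequality, (9) and Pinsker's inequality show that (10) also holds under $\mu$, up to $o(1)$ in total variation.

We have $r_0^\top\tilde Kr_0\le|Y|^2/\kappa$. The vector $r-r_0$ is a centered Gaussian with covariance at most $I/\kappa$. Since $\operatorname{tr}K\le CP$ and $\|K\|=o(P)$, w.h.p.
$$\|r_0\|_K+\|r\|_K\le C\sqrt P,\qquad(r-r_0)\cdot Y=o(P). \tag{11}$$

### D.3 The residual is nearly orthogonal to the labels

**Lemma 8.** *W.h.p. under $\mu$, $|r\cdot Y|/P\le3M^{-(m-1)/2}/|c_m|$.*

*Proof.* **A typical neuron exists.** Write $\partial=w_*\cdot\nabla$ and $z^j=(z_\nu^j)_\nu$. Fix $v$ with $\|v\|_K\le C\sqrt P$. With probability at least $1/2$, a prior neuron satisfies $|a|,|w\cdot w_*|\le3$ and
$$|\partial^j\varphi_v(w)|\le C\sqrt P\quad(j<m),\qquad\big|\partial^m\varphi_v(w)-\sqrt{m!}\,c_md^{-m/2}\,v\cdot z^m\big|\le Pd^{-m/2-1/4}.$$
The first bounds follow from Lemma 5. For the last, the subtracted term is the mean, and Poincaré's inequality bounds the variance by $CP^2d^{-m-1}\log^{2m}d$.

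Take a $d^{-m-A}$-net of these vectors $v$, of size $e^{CP\log d}$. The prior probability that some net point has no such neuron is at most $e^{CP\log d}2^{-N}$. So w.h.p. under $\mu$, some neuron $i$ satisfies these bounds for $v=r$, up to a factor of two.

**The potential along $w_*$.** Let $j\le m-2$ be odd. Pair the tensor $\sum_\nu r_\nu x_\nu^{\otimes m}$, whose norm is at most $\|r\|_K/|c_m|$, with $w_*^{\otimes j}\otimes I^{\otimes(m-j)/2}$. This gives
$$|r\cdot z^j|\le Cd^{(m+j)/4}\|r\|_K\le C\sqrt{Pd^{m-1}}=o(P).$$
Hence $r\cdot z^m=\sqrt{m!}\,r\cdot Y+o(P)$.

Along a segment of length $R$ in direction $w_*$, the derivative $\partial^m\varphi_r$ varies by at most $CPd^{-m/2}R/\sqrt d=o(Pd^{-m/2})$. Taylor's formula now gives, for $0\le s\le1$,
$$\varphi_r(w_i+sRw_*)=c_m(sR)^md^{-m/2}\big(r\cdot Y+o(P)\big)+O(R^{m-1}\sqrt P).$$
Let $u$ be the shift of neuron $i$ by $(\pm R,Rw_*)$, with the sign of $c_m\,r\cdot Y$. An output change $\delta F$ changes the loss by $-r\cdot\delta F+|\delta F|^2/2\kappa$. Here $|\delta F|^2\le CR^2P/N$. Using (7), we get
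$$H(\theta+su)-H(\theta)=R^2\big(s^2-\Gamma s^{m+1}+o(1)\big),\qquad\Gamma=M^{(m-1)/2}|c_m|\,\frac{|r\cdot Y|}P .$$

**Low barriers are not occupied.** If $\Gamma\ge3$, then $\theta$ belongs to the set $\mathcal E_u$ defined by
$$H(\theta+u)\le H(\theta)-R^2,\qquad H(\theta+su)\le H(\theta)+R^2\quad(0\le s\le1).$$
Take the $L^2(\mathcal E_u,\pi)$ norm of the inequality $\psi(\theta)\le\psi(\theta+u)+|u|\int_0^1|\nabla\psi(\theta+su)|\,ds$. Changing variables,
$$\sqrt{\mu(\mathcal E_u)}\le e^{-R^2/2}+\sqrt2\,Re^{R^2/2}\|\nabla\psi\|_{L^2(\pi)}.$$
There are $2N$ possible shifts $u$. By (9), the union of the sets $\mathcal E_u$ has $\mu$-probability $o(1)$. ∎

### D.4 From the residual to test alignment

**Lemma 9.** *Let $\gamma=\sum_{k\ge m}c_k^2$. W.h.p. under $\mu$,*
$$A_f=1-(\kappa+\gamma)\,r\cdot Y/P+o(1).$$

*Proof.* **Removing low degrees.** Each odd monomial $s^k$ is a convex combination of odd Gegenbauer polynomials, and the weight of $Q_k$ tends to one. Apply (Q3) to the components of degree at least $m$ for $k<k_0$. For larger $k$, use $G^{\circ k}=I+o(1)$. This gives
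$$K=K_<+\gamma I+o(1)$$
in operator norm. The range of $K_<$ is contained in the span of the sampled harmonics of degree at most $m-2$.

Let $Z$ be the $P\times n$ matrix of an orthonormal basis of these harmonics, so $n\le Cd^{m-2}$. Its rows have squared norm $n$. The matrix Chernoff bound gives $Z^\top Z\succeq PI/2$ w.h.p., and orthogonality gives $\mathbb E|Z^\top Y|^2=Pn$.

Let $Y^\circ$ be the part of $Y$ orthogonal to the columns of $Z$. Then w.h.p.
$$|Y-Y^\circ|^2\le d^{m-2}\log d,\qquad|KY^\circ-\gamma Y|=o(\sqrt P).$$
Define $g=\varphi_{Y^\circ}/P-h$. It satisfies $\mathbb Eg^2\le C/P$ and
$$Y^\circ\cdot f(X)/P-A_f=N^{-1/2}\sum_ia_i\,g(w_i). \tag{12}$$

**An upper bound on $\hat{\mathbb E}g^2$.** We first show that w.h.p. over the data,
$$\sup_w|\nabla(\varphi_Y/P-h)(w)|\le(\log d)^C/\sqrt P.$$
The function $\sigma'$ is an integrable signed mixture of threshold functions. It therefore suffices to bound the centered sums $\sum_\nu Y_\nu x_\nu\mathbf 1_{\mathcal H}(x_\nu)$ uniformly over halfspaces $\mathcal H$.

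Symmetrize with Gaussian multipliers. For one halfspace, the norm of the sum has mean at most $|Y|$ and is $|Y|_\infty\|X\|$-Lipschitz in the multipliers. Halfspaces induce at most $(eP)^{d+1}$ patterns on the sample. The expected maximum is thus at most $(\log d)^C\sqrt P$, and Markov's inequality gives the claim.

Adding the contribution of $Y-Y^\circ$ shows that $\sqrt P\,g$ is $\ell$-Lipschitz, with $\ell=d^{(m-3)/2}(\log d)^C$. Our assumptions give $\ell^2P\log d/N\to0$. The quantity $(P\,\hat{\mathbb E}g^2)^{1/2}$ is $\ell/\sqrt N$-Lipschitz in the hidden weights. So, outside an event of prior probability $e^{-P\log d}$,
$$\hat{\mathbb E}g^2\le\mathbb Eg^2+o(1/P). \tag{13}$$

**A lower isometry.** By (8), $\|h\|_4\le C\|h\|_2$. Also
$$|\mathbb E[h\varphi_v]|=\lambda_m|v\cdot Y|=o(1)\,\|h\|_2\|v\|_K.$$
Together with Lemma 5, this verifies the hypothesis of (Q1) on the span of $h$ and the $\varphi_v$. Hence, for some $\omega\to0$, the form
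$$\mathcal D(\phi,\phi')=\hat{\mathbb E}[\phi\phi']-(1-\omega)\,\mathbb E[\phi\phi']$$
is positive semidefinite on this span, outside an event of prior probability $2e^{-P\log d}$. This property and (13) therefore hold w.h.p. under $\mu$.

**Conclusion.** By (13), $\mathcal D(g,g)=o(1/P)$. Also $\mathcal D(\varphi_{r_0},\varphi_{r_0})\le r_0^\top\tilde Kr_0\le CP$. Cauchy–Schwarz for $\mathcal D$, followed by (11), gives
$$\hat{\mathbb E}[g\varphi_{r_0}]=r_0^\top KY^\circ/P-\lambda_m\,r_0\cdot Y+o(1)=\gamma\,r\cdot Y/P+o(1).$$
By (10), the right side of (12) is this quantity plus a centered Gaussian of variance at most $\hat{\mathbb E}g^2=O(1/P)$. Since $f(X)=Y-\kappa r$, the left side of (12) is $1-\kappa\,r\cdot Y/P-A_f+o(1)$. Equating the two sides proves the lemma. ∎

Lemmas 8 and 9 give, w.h.p. under $\mu$,
$$|A_f-1|\le3(\kappa+\gamma)M^{-(m-1)/2}/|c_m|+o(1).$$
Choose $M=C(1-\alpha)^{-2/(m-1)}$. This proves the statement about a uniformly random time, and hence the upper bound in (3). Taking $\mu=\pi$ and $M$ arbitrarily large proves the statement about the posterior. ∎
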